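# POSTERIOR SEPARATION OF THE INCREASING AND DECREASING COMPONENTS OF A COMPLETELY RANDOM FAILURE RATE

Claude

*Autonomous unpublished manuscript*

A prior for a failure rate can be built by adding an increasing and a decreasing process with independent increments, interpreted as damage and learning. Lifetimes depend only on the sum, so the components are not identified. It is shown that their posterior can nevertheless converge to a point. The setting is censored testing on a bounded interval, with both Lévy densities of order $v^{a-1}$ and mild regularity conditions on the prior. The true failure rate may be any sum of a positive constant and bounded nonnegative increasing and decreasing functions. If $-1<a<3$, a range that includes gamma and generalized gamma processes, the posterior converges to the Jordan decomposition of the true rate. In particular, the total variation of the rate is estimated consistently. If $a\ge3$, this convergence fails at every nonconstant, continuously differentiable rate in the class. The positive result is extended to competing risks, and to proportional hazards with bounded covariates and a root-$n$ consistent regression estimate.

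Bayesian nonparametric estimation * completely random measure * Jordan decomposition * partial identification * posterior consistency

## 1. Introduction

Many Bayesian nonparametric models for lifetimes are built from processes with independent increments. Dykstra and Laud (1981) took the failure rate to be a gamma process, which gives a prior on IFR distributions. Ammann (1985) used two completely random measures,

$$h(t)=Y_1[0,t]+Y_2(t,\infty),$$

so that DFR and U-shaped rates are also available, and found their joint posterior Laplace transform. He interpreted $Y_1$ as accumulated damage and $Y_2$ as hazards that a device learns to overcome. Lo and Weng (1989) and James (2005) described the posterior for general kernel mixtures.

Consistency for priors of this type was studied by Drăghici and Ramamoorthi (2003) and De Blasi, Peccati and Prünster (2009). Rates for related monotone models were obtained by Salomond (2014) and Donnet et al. (2017). Castillo and van der Pas (2021) obtained supremum norm rates for other priors on smooth failure rates. These results concern $h$ or its integrals, and they do not determine what the posterior says about damage and learning. Even a uniform neighborhood of the true rate contains functions whose two components are larger by a fixed amount. Thus the tests needed for the theorem of Schwartz (1965) do not exist. The same obstacle limits inference about roughness to one-sided statements (Donoho (1988)).

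In regular partially identified models, the posterior remains spread over the identified set (Poirier (1998), Moon and Schorfheide (2012)). Here the prior makes $Y_1$ and $Y_2$ mutually singular, so the theorem of Doob (1949) gives convergence to a point for almost every truth drawn from the prior. Those truths are pure jump functions, and no conclusion follows for a specified rate such as a smooth bathtub curve. This paper determines, for Lévy densities of common order $v^{a-1}$, exactly when the posterior selects the Jordan decomposition at every rate in the model that has a positive constant part. The condition is $a<3$.

Section 2 gives the model and the results. Section 3 contains likelihood bounds and an identity for local changes of a path. The changes are of the kind used for simulation by Green (1995), and they are applied in the manner of Peierls (1936) to bound the expected number of defects.

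Convergence is proved in Section 4. One step is a posterior version of the multiresolution conditions of Davies and Kovac (2001). Section 5 treats $a\ge3$, and Section 6 treats competing risks and proportional hazards.

## 2. Minimal decompositions of completely random failure rates

Let $Y_1,Y_2$ be independent completely random measures on $[0,\infty)$, without deterministic parts or fixed atoms, and with Lévy measures $Q_1,Q_2$. Testing stops at time 1. Set $B=Y_2(1,\infty)$, and from now on restrict $Y_1,Y_2$ to $[0,1]$. Then

$$h(t)=B+Y_1[0,t]+Y_2(t,1],\qquad 0\le t\le1. \tag{2.1}$$

Two conditions are assumed throughout.

**(A)** On $[0,1]$, $Q_j(dv,dt)=\nu_j(v,t)\,dv\,dt$ with $\sup_t\int v^2\nu_j(v,t)\,dv<\infty$. There is a number $a>-1$ such that, for $j=1,2$ and every finite $\Lambda$, the ratio $\nu_j(v,t)/v^{a-1}$ is bounded away from $0$ and $\infty$ on $(0,\Lambda]\times[0,1]$.

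**(B)** $B$ has finite variance and a bounded density $f$ that is continuous and positive on $(0,\infty)$.

Condition (A) holds for $\nu_j(v,t)=\alpha_j(t)v^{a-1}e^{-v/\beta_j(t)}$ when $\alpha_j,\beta_j$ are bounded away from $0$ and $\infty$. This is a generalized gamma process if $a<0$, a gamma process if $a=0$, and a compound Poisson process if $a>0$. Condition (B) holds if $B$ has a gamma distribution with shape at least 1.

Let $\mathcal H$ be the class of functions $b+y_1[0,t]+y_2(t,1]$, where $b>0$ and $y_1,y_2$ are finite measures on $(0,1)$. Up to values at discontinuities, it contains every increasing, decreasing or U-shaped rate that is bounded away from $0$ and $\infty$. Remove the common part of $y_1$ and $y_2$ and add its mass to $b$. This gives each $h_0\in\mathcal H$ a unique representation

$$h_0(t)=b_0+\mu_1[0,t]+\mu_2(t,1],\qquad b_0>0,\quad \mu_1\perp\mu_2, \tag{2.2}$$

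called its *minimal decomposition*. Here $\mu_1-\mu_2$ is the Jordan decomposition of $dh_0$. Any measure of mass at most $b_0$ can be added to both components, and its mass subtracted from $b_0$, without changing $h_0$. The lifetime distribution therefore only places the constant in $[0,b_0]$.

Suppose that $n$ independent lifetimes have failure rate $h_0\in\mathcal H$. They are right censored by independent i.i.d. variables that take values in $[0,1]$ and equal 1 with positive probability. Let $\Pi_n$ be the posterior of $(B,Y_1,Y_2)$. Finite measures on $[0,1]$ carry the weak topology.

**Theorem 2.1.** *Let* (A) *and* (B) *hold with $-1<a<3$. For every $h_0\in\mathcal H$, the $\Pi_n$-probability of each neighborhood of $(b_0,\mu_1,\mu_2)$ tends to 1 in probability.*

**Theorem 2.2.** *Let* (A) *and* (B) *hold with $a\ge3$, and let $h_0\in\mathcal H$ be nonconstant and continuously differentiable on $[0,1]$. Then the posterior of $B$ does not converge in probability to the point mass at $b_0$. If $a>3$, it converges in probability to the point mass at $0$.*

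Thus, for smooth nonconstant rates, the posterior of $B$ passes from one end of the identified interval to the other as $a$ crosses 3. Its limit at $a=3$ is not determined here.

**Corollary 2.3.** *Under the conditions of Theorem 2.1, the following hold in probability.*

(i) *For continuous $\xi_1,\xi_2\ge0$ on $[0,1]$, the joint posterior Laplace transform of $Y_1,Y_2$ converges to $\exp\{-\int\xi_1\,d\mu_1-\int\xi_2\,d\mu_2\}$.*

(ii) *The posterior of the total variation of $h$ on $[0,1]$ concentrates at the total variation of $h_0$.*

(iii) *If $h_0$ is continuous, the posteriors and posterior means of $Y_1[0,t]$, $Y_2(t,1]$ and $h(t)$ converge uniformly on $[0,1]$ to $\mu_1[0,t]$, $\mu_2(t,1]$ and $h_0(t)$.*

Parts (i) and (ii) are immediate. For (iii), weak convergence to an atomless measure gives uniform convergence of distribution functions. Lemma 3.1 below supplies the uniform integrability needed for the means.

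**Example.** Suppose a device has constant hazard 1, damage $2t$, and a removable hazard $1-t$, so that $h_0(t)=2+t$. Take gamma process priors satisfying (A) and (B) whose means are exactly these three components. The posterior converges to constant hazard 2, damage $t$, and no learning. Its certainty about the components is therefore justified only if damage and learning are known not to act simultaneously. With compound Poisson priors having the same means and gamma jumps of shape 4, the posterior of the constant hazard converges to 0 instead.

## 3. Likelihood bounds and local changes of a path

In the proofs, time is multiplied by $n$, so that all functions and measures are defined on $[0,n]$. Put

$$\lambda=\log n,\qquad \mu=\mu_1+\mu_2,\qquad M=b_0+\mu[0,n].$$

The letters $c,C$ denote positive constants, and $x\preceq y$ means $x\le C\lambda^Cy$. It is always assumed that $n$ is large.

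Let $N$ count the observed failures and let $r(t)$ be the fraction at risk. Then $N$ has compensator $dA=rh_0\,dt$. The process $r$ is predictable and bounded, and it is bounded away from zero with probability tending to one. The likelihood contribution of an interval $I$ is

$$L_I(h)=\exp\Big\{\int_I\log h\,dN-\int_I rh\,dt\Big\},$$

and $L=L_{[0,n]}$. For fixed bounded $h$, the ratio $L_{(s,t]}(h)/L_{(s,t]}(h_0)$ is a martingale in $t$ with mean one (see Andersen et al. (1993)). Since its intensity is bounded, $N$ can also be enlarged to a homogeneous Poisson process.

Chernoff bounds and a union bound over integer endpoints show that, with probability tending to one,

$$|N_I-A_I|\le C(\sqrt{|I|\lambda}+\lambda)\quad\text{for all intervals } I. \tag{3.1}$$

Also, with probability tending to one, no failure lies within $n^{-2}$ of an integer, and for any fixed $\eta>0$ all intervals of length $n^{-\eta}$ contain a bounded number of failures. The data are assumed to have these properties from now on.

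Four elementary estimates will be used. First, suppose $h$ takes values in a fixed compact subset of $(0,\infty)$, and set $\phi=\log(h/h_0)$. Then

$$\log\frac{L_I(h)}{L_I(h_0)}=\int_I\phi\,d(N-A)-\int_I(e^\phi-1-\phi)\,dA. \tag{3.2}$$

The second integral is of exact order $\int_I(h-h_0)^2$. Integration by parts bounds the first in absolute value by $C\omega(\sqrt{|I|\lambda}+\lambda)$, where $\omega$ is the sum of $\sup|h-h_0|$ and the variations of $h$ and $h_0$ on the interior of $I$.

Next define

$$\tau_I=\int_Ir\,dt,\qquad m_I=A_I/\tau_I,\qquad l_I(x)=N_I\log x-x\tau_I .$$

The number $m_I$ is an average of $h_0$ on $I$. By (3.1),

$$|l_I'(x)|\le C\big(\sqrt{|I|\lambda}+\lambda+|I|\,|x-m_I|\big),\qquad x\ge b_0/2. \tag{3.3}$$

Fix a constant $\Lambda\ge2M$, and let $g_I(w)$ be the supremum of $l_I(x)-l_I(m_I)$ over $x\in(0,\Lambda]$ with $|x-m_I|\le w$. Concavity gives, for $x\in(0,\Lambda]$,

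$$l_I(x)-l_I(x')\le g_I(|x-x'|)\quad\text{if $x'$ lies between $x$ and $m_I$.} \tag{3.4}$$

Finally, if $h$ and $h+w$ are positive on $I$, monotonicity of $x/(x+w)$ gives

$$\log\frac{L_I(h)}{L_I(h+w)}\le l_I(x)-l_I(x+w), \tag{3.5}$$

where $x=\sup_Ih$ if $w>0$ and $x=\inf_Ih$ if $w<0$.

**Lemma 3.1.** *For every $a>-1$, the posterior second moment of $B+Y_1[0,n]+Y_2[0,n]$ is bounded in probability.*

**Proof.** Let $M_n$ be the larger of 1 and the supremum of $N_I/\tau_I$ over intervals with $0$ or $n$ as an endpoint. Poisson domination gives $M_n=O_P(1)$. If $h\ge M_n$ on such an interval, raising $h$ there by a constant cannot increase $L$.

Mecke's formula states that a Poisson process $\mathcal P$ with intensity $Q$ satisfies $E\sum_{x\in\mathcal P}F(x,\mathcal P\setminus x)=\int EF(x,\mathcal P)\,Q(dx)$ for $F\ge0$, and similarly for pairs (Last and Penrose (2017)).

Call an atom $(v,t)$ of $Y_2$ early if $Y_2(t,n]\ge M_n$. Deleting one or two early atoms cannot decrease $L$. By Mecke's formula, the posterior second moment of their total mass is at most the prior second moment of $Y_2[0,n]$.

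At most one of the other atoms exceeds $M_n$. If $v^*$ is its mass, or zero if there is none, then the other atoms have total mass at most $2M_n+v^*$. By Mecke's formula, the posterior intensity of this atom is the prior intensity times a function that is nonincreasing in $v>M_n$. Hence its second moment is at most

$$\sup_t\ \int_{M_n}^\infty v^2\nu_2(v,t)\,dv\Big/\int_{M_n}^\infty\nu_2(v,t)\,dv=O_P(1).$$

The argument for $Y_1$ is the mirror image. Finally, $L$ is nonincreasing in $B\ge M_n$, so the posterior second moment of $B$ is at most $\int_{M_n}^\infty b^2f(b)\,db\big/\int_{M_n}^\infty f(b)\,db$. $\square$

Now let $\pi$ be a probability density on step functions, with jump times and levels as coordinates. Suppose certain places on each path are marked. A *move* at a mark replaces some coordinates $\zeta$ of $h$ by coordinates $\zeta'$ drawn from a density $q(\zeta'\mid h)$. It produces a path $h'$ with $\pi(h')>0$. Tonelli's theorem gives

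$$E_\pi[\text{number of marks}]=\int\pi(h')\sum\int\frac{\pi(h)}{\pi(h')}\,q(\zeta'\mid h)\,d\zeta\,dh'. \tag{3.6}$$

The sum is over the places on $h'$ where the move could have occurred, and the inner integral is over the marked paths that could have produced it. If there are no new coordinates, $q=1$. The *cost* of a move is $\log\{L(h)/L(h')\}$.

## 4. Convergence to the minimal decomposition

Throughout this section $-1<a<3$. The main step is to show that jumps of $h$ have negligible total size unless $h_0$ has comparable variation nearby in the same direction. This is first done for an auxiliary posterior with a Markov structure.

Fix $\max(-a,0)<\sigma<\rho<1$. Regard atoms of $Y_1$ as jumps $v>0$ and atoms of $Y_2$ as jumps $v<0$. If $a<1$, give each jump the *apparent size* $\tilde v=|v|U^{-1/(1-a)}$, using independent uniform variables $U$ on $(0,1)$. If $a\ge1$, put $\tilde v=\infty$.

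A jump is *$\theta$-visible* if $\tilde v>\theta$. The visible and invisible jumps form independent Poisson processes. For $\theta\le1$, the visible jumps have total intensity at most $C\theta^{-\sigma}/n$ per unit time. On $|v|\le\Lambda$ their intensity is of exact order $\kappa_\theta(v)/n$, where

$$\kappa_\theta(v)=\begin{cases}(|v|\vee\theta)^{a-1},&a<1,\\ |v|^{a-1},&a\ge1.\end{cases}$$

Put $\theta_0=n^{-2/(1-\sigma)}$ and discard the $\theta_0$-invisible jumps. Replace the law of $B$ by Lebesgue measure on the real line, retain only paths with $0<h\le\Lambda$, and multiply by $L(h)$. Let $Z$ be the total mass of this measure, and let $P^*$ be its normalization. A property is called *typical* if its $P^*$-probability tends to one in probability.

For $\theta\ge\theta_0$, a *stretch* is a maximal interval with no $\theta$-visible jump in its interior. Given the invisible jumps, a path is specified by the visible jump times and one level for each stretch. In these coordinates its density is proportional to $L(h)$ times a factor of exact order $\kappa_\theta(v)/n$ for each visible jump.

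A *nudge of size $d$* adds a constant $\xi$ to a stretch. Here $|\xi|$ is uniform on $[2d,3d]$, and $\xi$ is positive if the level is at most $M$ and negative otherwise. Values that leave a jump smaller than $d/10$ at either end of the stretch are excluded. The resulting density of $\xi$ is at most $2/d$.

**Lemma 4.1.** *There is an integer $K\ge2$ for which the following is typical. For every interval $W$ with $1\le|W|\le n^{2/(2+\rho)}$ and every $\theta\ge(|W|/n)^{1/\rho}$,*

$$\sum_{\text{jumps in }W}\min(\tilde v/\theta,1)\le K\max\big\{1,\ (|W|\mu(W)^2/\lambda)^{1/3}\big\}. \tag{4.1}$$

**Proof.** Call an interval of the permitted length *tame* if it has integer endpoints and $|W|\mu(W^\circ)^2\le\lambda$. For tame $W$, put $\theta=(|W|/n)^{1/\rho}$, so that $\theta^2|W|\le1$. Let $S$ be the sum in (4.1). Under the Poisson law,

$$ES\le C|W|\theta^{-\sigma}/n=C\theta^{\rho-\sigma}\le n^{-c}.$$

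Since $n^{cx}-1\le n^cx$ on $[0,1]$, it follows that $En^{cS}\le e$. Thus $\Pr(S>k)\le en^{-ck}$ and $\Pr(S\le\frac12)\ge\frac12$.

Under $P^*$, condition on the path outside $W$, including its boundary values $x,x'$, and on the presence of at least two jumps in $W$. Let $\Theta$ be the total Poisson intensity in $W$. The conditional weight of a path is $L_W(h)/L_W(h_0)$ times its jump intensities.

To bound the total weight from below, put the first and last jumps within $\theta_0$ of the endpoints. Between these two end intervals allow any jumps whose contribution to $S$ is at most $\frac12$. Let the first inner level range over the possible nudges of $m_W$ of size $1/n$. The end intervals contain no failures and have bounded Poisson intensity. Between them the variation of $h$ is at most $\theta$, so (3.2) gives a likelihood ratio of at least $n^{-C}$. The total weight is therefore at least $n^{-C}e^\Theta$, uniformly in $x,x'$.

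For the weight of $\{S>k+2\}$, bound the first and last jump intensities by $n^C$. Round $x,x'$ up to multiples of $1/n$, which can decrease the likelihood only by a bounded factor. The other jumps contribute more than $k$ to $S$. For fixed rounded values, likelihood ratios have mean one, so the resulting bound has expectation at most $n^{C-ck}e^\Theta$. There are polynomially many choices of $W$ and of the rounded values. For large $k$, Markov's inequality shows that typically $S\le k+2$ on every tame interval.

For general $W$, let $j$ be the maximum in (4.1), rounded up. Using at most $2j$ points, including the endpoints, cut $W$ into open intervals of length at most $|W|/j$ and $\mu$-mass at most $\mu(W)/j$. The unit intervals containing the cut points and the integer intervals between them are tame. They cover $W$, and there are at most $4j$ of them. $\square$

**Lemma 4.2.** *There is a constant $C_0$ such that typically, for every interval $W$,*

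$$\inf_Wh-C_0\sqrt{\lambda/|W|}\le m_W\le\sup_Wh+C_0\sqrt{\lambda/|W|}. \tag{4.2}$$

**Proof.** By enlarging $C_0$, it suffices to treat integer intervals of length at least a large multiple of $\lambda$. For these, $N_W\ge A_W/2$, so $l_W''\le-c|W|$ on $(0,\Lambda]$. With (3.3), this gives

$$l_W(x)-l_W(m_W)\le C\lambda-c|W|(x-m_W)^2 .$$

Suppose (4.2) fails on $W$, and let $x$ be the offending infimum or supremum. Choose $t_1,t_2\in W$ uniformly within $n^{-2}$ of the two endpoints. Add $w$ to $h$ on $[t_1,t_2)$, where $x+w$ is uniform on $[m_W,m_W+1/n]$. Then give the constant piece starting at $t_2$ a nudge of size $1/n$.

The new path takes values in $(0,\Lambda]$, and the change of coordinates has unit Jacobian. By (3.5), the cost is at most $(C-cC_0^2)\lambda$. The proposal density and the ratio of jump intensities are at most $n^C$.

By Lemma 4.1, attention may be restricted to paths with at most $K$ jumps larger than $1/n$ in each unit interval. Only boundedly many pairs of jumps of $h'$ can then be the inserted pair. Hence (3.6) bounds the probability of failure on $W$ by $n^{C-cC_0^2}$. Take $C_0$ large and sum over $W$. $\square$

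The next lemma bounds the likelihood that a few pieces can gain by fitting noise. Let $V\le\Lambda$, $u=V^{-2}$, and $G=n^\eta$ with $\eta>0$ fixed. Define

$$\Xi_{V,G}(t)=\sup\exp\sum_Ig_I(VG^2),$$

where the supremum is over families of at most $K$ disjoint subintervals of $[t-3Gu,t+3Gu]\cap[0,n]$.

**Lemma 4.3.** *On the data event of Section 3, $\Xi_{V,G}(t)$ is bounded by a random variable with mean at most $G^{26K}$.*

**Proof.** With $s=x/m_I$,

$$l_I(x)-l_I(m_I)=N_I\log s-(s-1)A_I,\qquad s\le C,\quad|s-1|\le CVG^2 .$$

Round $s$ up to a grid of mesh $VG^{-7}$, and shrink $I$ to an interval with endpoints on a grid of mesh $uG^{-7}$. Each operation decreases the expression by at most a constant, as follows.

If $V\le G^{-3}$, its derivative in $s$ is at most $CG^3/V$ in absolute value. A removed end interval $J$ contributes at most $(s-1)(N_J-A_J)$, which is $o(1)$ by (3.1). If $V>G^{-3}$, rounding up loses at most $VG^{-7}A_I=o(1)$. The removed intervals are then shorter than $1/G$ and contain boundedly many failures.

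There are at most $CG^{25}$ rounded choices for each interval. For fixed disjoint intervals and fixed values of $s$, the exponential of the sum has mean one. Summing over the choices proves the lemma. $\square$

Let $R=n^\gamma$ with $\gamma>0$ small. The *scales* are the numbers $V=\Lambda2^{-j}\ge n^{-1/3}/R$, $j\ge1$, and $u$ always denotes $V^{-2}$. There are $O(\lambda)$ scales. Since $\rho<1$, $\gamma$ can be chosen so that every scale satisfies

$$3Ru\le n^{2/(2+\rho)},\qquad V/R^4\ge(3Ru/n)^{1/\rho}. \tag{4.3}$$

A jump has scale $V$ if $V<|v|\le2V$. Given a constant $D$, an atom of $Y_j$ of scale $V$ at time $t$ is *supported* if

$$\mu_j[t-D\lambda u,\ t+D\lambda u]\ge V/D .$$

All other jumps, including those too small to have a scale, are *unsupported*.

**Lemma 4.4.** *If $\gamma$ is small enough and then $D$ is large enough, the total absolute size of the unsupported jumps is typically $o(1)$.*

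**Proof.** Jumps without a scale are smaller than $\theta=2n^{-1/3}/R$. Apply (4.1) on $\lceil n^{1/3}\rceil$ equal intervals $W$. The total size of these jumps is at most $\theta K\sum_W(1+n^{1/3}\mu(W))\le C/R$.

Now fix a scale $V$, and define visibility by $\theta=V/R^4$. Divide $[0,n]$ into tiles $T$ of length $Ru$, the last possibly shorter. Let $W$ consist of the points of $[0,n]$ within $Ru$ of $T$. The tile is *rough* if $\mu(W)>R^2V$. It is *quiet* if $\mu(W)\le V/R$ and $W$ contains neither $0$ nor $n$. Otherwise it is *moderate*. There are at most $CR/V$ moderate tiles.

By (4.1), the jumps of scale $V$ in a rough tile have total size at most

$$CV\big(R\mu(W)^2/V^2\big)^{1/3}\le CR^{-1/3}\mu(W).$$

The sum over rough tiles and all scales tends to zero.

For the other tiles, (4.1) shows that $W$ contains at most $R^2$ visible jumps, and at most $K$ if the tile is quiet. Its invisible jumps have total size at most $V/R^2$. Only paths having these properties and (4.2) will be marked. On any interval $I\subset W$ contained in a stretch, such paths satisfy

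$$|h-m_I|\le C\sqrt{\lambda/|I|}. \tag{4.4}$$

When $a\ge1$, stretches are constant, so (4.4) does not require $I\subset W$. All moves below are made conditionally on the invisible jumps.

Fix $p\ge4$ so that $p(1-a)/2\ge27K+2$ if $a<1$, and $p(3-a)/2\ge27K+2$ if $a\ge1$. Put $R_i=R^{p^{i-K}}$ for $0\le i\le K$. By Lemma 4.3 and Markov's inequality, the data may be assumed to satisfy

$$\int_0^n\Xi_{V,R_i}(t)\,dt\le nR_i^{27K},\qquad \sum_{T\text{ moderate}}\Xi_{V,R}(t_T)\le R^{27K+1}/V \tag{4.5}$$

for all $V$ and $i$, where $t_T$ is the left endpoint of $T$.

*Moderate tiles.* Mark an unsupported jump of scale $V$ at $t\in T$. Truncate the two adjacent stretches at distance $D\lambda u$ from $t$. Call the shorter interval $I$ and the longer one $J$, and let $z,y$ be the values of $h$ next to $t$ on $I,J$. By reflection, suppose $I$ is on the left. Since the jump is unsupported,

$$\operatorname{sgn}(z-y)\,(m_I-m_J)\le V/D. \tag{4.6}$$

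With (4.4) and $|z-y|>V$, this gives $|I|\le C\lambda u$, where $C$ does not depend on large $D$. Hence $I$ is a whole stretch.

If $J$ is also a whole stretch, let $x_*$ be the median of $y,z,m_J$. Otherwise let $x_*=y$, and note that $|y-m_J|\le CV/\sqrt D$. Delete the jump by adding $x_*-z$ on $I$ and $x_*-y$ on the stretch containing $J$. Then treat the merged stretch, whose level is $x_*$, as follows.

(a) If $J$ is a whole stretch, give it a nudge of size $d=V/R^2$.

(b) If $J$ was truncated and $a\ge1$, give it a nudge of size $d=n^{-1/2}/\lambda$.

(c) If $J$ was truncated and $a<1$, leave it unchanged.

The new path takes values in $(0,\Lambda]$.

To bound the cost, let $x$ be a value of $h$ on $I$ and $x'$ the corresponding new value. Then $|x-x'|\le3V$ and $x'\ge\min(x,b_0/2)$. By (4.6) and the choice of $x_*$, the point $x'$ is within $CV/\sqrt D$ of the segment from $x$ to $m_I$. Apply (3.5), then (3.4) as far as the nearest point of that segment, and (3.3) for the remainder. The cost on $I$ is at most $g_I(3V)+C\lambda/\sqrt D$.

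In case (a), the same argument on $J$ has a remaining distance of at most $CV/R^2$ and gives cost at most $g_J(3V)+1$. In case (b), (3.3) and (4.4) bound the cost on the second stretch by 1. Thus, for large $D$,

$$L(h)/L(h')\le R\,\Xi_{V,R}(t_T).$$

Next consider the other factors in (3.6). Integrating over the time and size of the deleted jump contributes at most $C(Ru/n)V^a$. The two outer jumps, where present, change by at most $3V$.

In cases (a) and (c), each outer ratio of old to new intensity is at most $CR^8$. This follows from the cutoff $\theta$ if $a<1$, and from the exclusion in the nudge if $a\ge1$. In case (a), integration over $y$ against the proposal density adds a factor $CV/d=CR^2$.

In case (b), that integration and the intensity ratio at the far end contribute a constant. The ratio at the near end is at most $C(V/d)^{a-1}$.

There are at most $R^2+1$ choices of the merged stretch for each tile. Multiply by the jump size and use (4.5). The expected total size of the marked jumps is at most

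$$CR^{27K+23}\,\frac{V^{a-2}}{n}\max\big\{1,(V^2n)^{(a-1)/2}\big\}.$$

The factor following the power of $R$ is at most $R^3n^{-(1+a)/3}$ if $a<1$. It is at most $Rn^{-(3+a)/6}+Cn^{-(3-a)/2}$ if $1\le a<3$. Since $K$ does not depend on $\gamma$, the whole bound is at most $n^{-c}$ for small $\gamma$.

*Quiet tiles.* Call a jump of scale $V$ in a quiet tile *shadowed* if there is a jump $v'$ with $|v'|>R_0V$ within distance $Ru/2$. The larger jump is unsupported, because its interval in the definition of support lies in $W$. Over all scales it shadows jumps of total size at most $C|v'|/R_0$. Shadowed jumps therefore account for at most a fraction $C/R_0$ of the total unsupported size. It suffices to bound the rest.

Mark an unshadowed jump of scale $V$ at $t$. One of the $K$ sets

$$\{s:\ R_iu<|s-t|\le R_{i+1}u\},\qquad 0\le i<K,$$

contains no visible jump. Take the first such $i$ and put $G=R_i$. The visible jumps within $Gu$ of $t$ form a cluster at times $t_1<\dots<t_k$, with $k\le K$. The stretches on either side have length at least $G^pu/2$ inside $W$. By (4.4) and quietness, on these parts of the two stretches,

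$$|h-h_0(t)|\le C\sqrt\lambda\,VG^{-p/2}. \tag{4.7}$$

The sum $v'$ of the cluster's jumps thus satisfies $|v'|\preceq VG^{-p/2}$. In particular, $k\ge2$, and some other jump of the cluster exceeds $V/(2K)$ in absolute value.

Replace the cluster by one visible jump of size $v'$ at $t_1$. Since the marked jump is unshadowed, the old inner values are within $VG^2$ of the corresponding means $m_I$. The new values satisfy (4.7). By (3.5) and (3.3), the cost is at most

$$\log\Xi_{V,G}(s)+C\quad\text{for every }s\in[t_1,t_1+Gu]. \tag{4.8}$$

Suppose first that $a<1$. In (3.6), the cluster's sizes have the fixed sum $v'$. Take the largest unmarked jump as the dependent coordinate, so its factor $\kappa_\theta$ is at most $CV^{a-1}$. The marked size and one time coordinate contribute $CV^aGu/n$. Each further size and time contribute $C\theta^{-\sigma}Gu/n\le C$, by (4.3). Also $1/\kappa_\theta(v')\preceq(VG^{-p/2})^{1-a}$.

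The possible places $t_1$ on $h'$ are at least $Gu$ apart. By (4.8), the sum of their likelihood factors is at most $C(Gu)^{-1}\int_0^n\Xi_{V,G}$. The expected total size of the marked jumps is consequently

$$\preceq V^{1+a}G^{27K-p(1-a)/2}\preceq R_0^{-1}.$$

Now suppose $1\le a<3$. A small jump may have low intensity, and the move compensates by spreading its location. Let $x,y$ be the levels before and after the cluster. Let $I=[t_1,t^+)$ be the stretch of level $y$ after the replacement, and put

$$\delta=|y-x|\vee|I|^{-1/2}\preceq VG^{-p/2},\qquad d=|I|^{-1/2}/\lambda,\qquad w=(\delta\lambda)^{-2}\le|I|/2 .$$

Move the jump to a uniform point $t'\in[t_1,t_1+w]$. Give $I'=[t',t^+)$ a nudge of size $d$, obtaining the level $y'$.

By (4.4) and (4.7), $|y-m_J|\le C\sqrt{\lambda/|J|}$ for all intervals $J\subset I$. Hence (3.3) shows that these two further changes have bounded cost. Moreover,

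$$\delta/(10\lambda)\le|y'-x|\le2\delta,\qquad |I|/2\le|I'|\le|I|,\qquad t_1\in[t'-|I'|,t'].$$

The factors in (3.6) are now as follows. The inner levels and $t_2,\dots,t_k$ contribute at most $CV^aGu/n$. Integration over $y$ against the nudge density contributes a constant, as does the intensity ratio at $t^+$. The density of $t'$ divided by the new factor $\kappa_\theta(y'-x)$ is $\preceq\delta^{3-a}$. Since $a<3$, the inner integral is

$$\preceq V^a\,\frac{Gu}{n}\,(VG^{-p/2})^{3-a}\int_{[t'-|I'|,\,t']\cap[0,n]}\Xi_{V,G}(t_1)\,dt_1 .$$

The stretches $I'$ of a given path are disjoint, and those that occur here have lengths between 1 and $n$. Grouping them by dyadic length shows that the intervals of integration overlap at most $C\lambda$ times. By (4.5), the expected total size of the marked jumps is

$$\preceq V^2G^{27K+1-p(3-a)/2}\preceq R_0^{-1}.$$

Sum over the boundedly many cluster types and the $O(\lambda)$ scales, and apply Markov's inequality. $\square$

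For $O\subset[0,n]$, let $O'$ be the set of points within $n^{2/(2+\rho)}$ of $O$.

**Lemma 4.5.** *If* (4.1) *holds, then for every open set $O$ the supported atoms of $Y_j$ in $O$ have total mass at most $C\mu_j(O')^{1/4}$.*

**Proof.** For each scale use tiles $T$ of length $D\lambda u$, starting at zero. These partitions are nested. Let $T^*$ be the union of $T$ and its neighbors. For any finite measure $m$ and $0\le s<1$,

$$\sum_V\ \sum_{T:\ m(T^*)\ge V/D}V^{1-s}m(T^*)^s\le C\,m[0,n]. \tag{4.9}$$

To see this, replace each $T^*$ by its heaviest tile, at the expense of a constant. The sum is then at most $C\int\sum_V\{V/m(T_V(t))\}^{1-s}\,m(dt)$, where $T_V(t)$ is the tile containing $t$ and only scales with $m(T_V(t))\ge V/(3D)$ are included. If $V^*$ is the largest included scale, nesting gives $m(T_V(t))\ge V^*/(3D)$ for $V\le V^*$. The inner sum is therefore bounded by a geometric series.

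If $T$ contains a supported atom of $Y_j$ of scale $V$, then $\mu_j(T^*)\ge V/D$. By (4.1), the total mass of such atoms in $T$ is at most $CV^{1/3}\mu(T^*)^{2/3}$. Sum over all scales and all such tiles meeting $O$. Hölder's inequality gives

$$\sum V^{1/3}\mu(T^*)^{2/3}\le\Big(\sum V\Big)^{1/4}\Big(\sum V^{1/9}\mu(T^*)^{8/9}\Big)^{3/4}.$$

Apply (4.9) with $s=0$ to the restriction of $\mu_j$ to $O'$, and with $s=8/9$ to $\mu$. $\square$

**Proof of Theorem 2.1.** By Lemmas 4.2, 4.4 and 4.5, there are $\epsilon_n\to0$ such that typical paths satisfy (4.2) and

$$Y_j(O)\le C\mu_j(O')^{1/4}+\epsilon_n\quad\text{for all open }O,\quad j=1,2. \tag{4.10}$$

Take any sequence of such paths, and return to the time interval $[0,1]$. The masses of $Y_1,Y_2$ and the numbers $B=h(0)-Y_2[0,1]$ are bounded. Let $(b,y_1,y_2)$ be a subsequential limit.

Applying (4.10) to shrinking neighborhoods of a closed set $F$ gives $y_j(F)\le C\mu_j(F)^{1/4}$. Hence $y_j\ll\mu_j$. In particular, $y_1\perp y_2$, and neither measure charges an endpoint.

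On each of $\lceil\sqrt n\,\rceil$ equal intervals, (4.2) bounds $|h-h_0|$ by the oscillations of $h$ and $h_0$ plus $o(1)$. Both variations are bounded, so $h\to h_0$ in $L_1[0,1]$. It follows that $y_1-y_2=\mu_1-\mu_2$. Uniqueness of the Jordan decomposition gives $(b,y_1,y_2)=(b_0,\mu_1,\mu_2)$.

Let $\Delta$ be the distance to this triple, using the bounded Lipschitz metric for the measures. It has been shown that $P^*(\Delta>\epsilon)\to0$ in probability for each $\epsilon>0$.

It remains to return to $\Pi_n$. Let $S$ be the total mass of the discarded jumps, and let $\bar h$ be (2.1) without them. Under the prior, $S$ is independent of $B$ and the retained jumps. Each discarded jump is at most $n^{-2}$, and $ES\le C\theta_0^{1-\sigma}=Cn^{-2}$. Thus $Ee^{snS}\to1$ for every fixed real $s$. Since $\bar h\le h\le\bar h+S$,

$$e^{-CnS}L(\bar h)\le L(h)\le e^{CnS}L(\bar h+S).$$

Take $\epsilon<b_0/2$. By the lower bound and the positivity of $f$ near $b_0$, the normalizing constant of $\Pi_n$ is at least $cZP^*(\Delta\le\epsilon)$.

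By the upper bound and translation invariance of Lebesgue measure, the unnormalized posterior mass of

$$\{\Delta>3\epsilon,\ B+Y_1[0,1]+Y_2[0,1]\le\Lambda\}$$

is at most

$$Z\,(\sup f)\,E\big[e^{CnS}\{P^*(\Delta>\epsilon)+1(S>\epsilon)\}\big]=o_P(1)\,Z,$$

where the expectation is over $S$. This holds for each fixed $\Lambda\ge2M$. Lemma 3.1 allows $\Lambda$ to tend to infinity. $\square$

## 5. Priors with few small jumps

When $a\ge3$, a small step can be made at least as cheaply by two large jumps of opposite sign placed close together. The proof of Theorem 2.2 makes this comparison precise.

**Proof of Theorem 2.2.** Use the time interval $[0,n]$ again, and put $\delta=(\lambda/n)^{1/3}$. Fix $\eta>0$ and $\Lambda$, and let

$$\mathcal D=\{B\ge\eta,\ B+Y_1[0,n]+Y_2[0,n]\le\Lambda\}.$$

The first step is to show that paths in $\mathcal D$ have many small jumps. Consider a path with $k$ jumps and values in a fixed compact subset of $(0,\infty)$. Cut it at its jumps and at the multiples of $n\delta$. Applying (3.2) on each part gives

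$$-C(k+\delta^{-1})\lambda-C\!\int(h-h_0)^2\le\log\frac{L(h)}{L(h_0)}\le C(k+\delta^{-1})\lambda-c\!\int(h-h_0)^2. \tag{5.1}$$

Consider paths with one jump within distance 1 of each multiple of $n\delta$ in $(0,n)$, and no other jumps. Require each size to be within $1/n$ of the corresponding increment of $h_0$, and require $|h(0)-h_0(0)|\le1/n$. These paths have $B\ge b_0/2$ and $\sup|h-h_0|\le C\delta$. Their prior probability is at least $n^{-C/\delta}$. Hence the prior mean of $L(h)/L(h_0)$ is at least $e^{-C\lambda/\delta}$.

The prior number of jumps is Poisson. Its tail bound, Markov's inequality and (5.1) show that, outside a set of posterior probability $o_P(1)$, paths in $\mathcal D$ satisfy

$$k\le C/\delta,\qquad\int_0^n(h-h_0)^2\le Cn\delta^2. \tag{5.2}$$

Choose an interval of length $cn$, at distance at least $cn$ from the endpoints, on which $|h_0'|\ge c/n$. On each constant piece $I$ inside it,

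$$\int_I(h-h_0)^2\ge c|I|\sup_I(h-h_0)^2\ge c|I|^3/n^2 .$$

Pieces shorter than $\sqrt n$ cover length $o(n)$. By (5.2) and Hölder's inequality, there are at least $c/\delta$ longer pieces. On each of them, $|h-h_0|\preceq n^{-1/12}$.

The neighborhoods of radius $3n^{1/4}$ of their left endpoints are disjoint, and $h$ has variation at most $\Lambda$. Thus there are at least $c/\delta$ jumps in whose neighborhoods the variation of $h$ is at most $C\delta$ and $|h-h_0|\le n^{-1/20}$. Mark these jumps.

The second step concerns the data. For $0<s<c_1\lambda$ and $\eta/2\le z\le3\eta/4$, put

$$\mathcal E(t,s,z)=L(h_0+z1_{[t,t+s)})/L(h_0),$$

and let $F(t)$ be its average over $s$ and $z$. Given the past at $t$, $F(t)$ has mean one. For small $c_1$, it is determined by time $t+\lambda$, and $EF(t)^{10}\le e^{Cc_1\lambda}\le n^{1/4}$.

Divide time into cells $T$ of length $m\lambda$, where $m=\lfloor n^{1/4}/\lambda\rfloor$. The variables $F(t+j\lambda)-1$ are martingale differences. By Burkholder's inequality and averaging over $t$,

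$$E\Big|\frac1{|T|}\int_TF(t)\,dt-1\Big|^{10}\le Cn^{1/4}m^{-5}\preceq n^{-1}.$$

There are $O(n^{3/4})$ cells. With probability tending to one, every complete cell therefore satisfies

$$Z_T=\int_T\!\iint\mathcal E(t,s,z)\,dz\,ds\,dt\ge c\lambda|T|. \tag{5.3}$$

Now let a marked jump have size $v$ and time $t\in T$. Draw $(t',s,z)$ with $t'\in T$ and density $\mathcal E/Z_T$. Keeping $h(0)$ fixed, replace the jump by $v+z$ at $t'$ and $-z$ at $t'+s$. This lowers $B$ by $z+O(\delta)$ and leaves it at least $\eta/4$.

Moving the small jump within $T$ changes the log likelihood by $O(\delta|T|)=o(1)$. The interval $[t',t'+s)$ contains $O(\lambda)$ failures, and the relocated path is within $2n^{-1/20}$ of $h_0$ there. Hence $L(h')/L(h)=(1+o(1))\mathcal E(t',s,z)$.

The ratio of old to new prior density is at most $Cn\delta^{a-1}$. Integrating over the old time $t$ and using (5.3), the inner integral in (3.6) is at most

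$$Cn\delta^{a-1}|T|/Z_T\le C\delta^{a-4}.$$

The new path has boundedly many jumps larger than $\eta/4$, so there are boundedly many choices of the inserted pair. Each old path considered has at least $c/\delta$ marks. Therefore, for $\mathcal D_1\subset\mathcal D$ and any event $\mathcal D_2$ containing all paths produced from it,

$$\Pi_n(\mathcal D_1)\le C\delta^{a-3}\,\Pi_n(\mathcal D_2)+o_P(1). \tag{5.4}$$

If $a>3$, this gives $\Pi_n(\mathcal D)\to0$ for every $\eta$ and $\Lambda$. By Lemma 3.1, the posterior of $B$ concentrates at zero.

If $a=3$, take $\eta=b_0/2$, $\mathcal D_1=\mathcal D\cap\{|B-b_0|<b_0/10\}$ and $\mathcal D_2=\{B<9b_0/10\}$. Concentration at $b_0$ would make the right side of (5.4) tend to zero for every $\Lambda$. Lemma 3.1 would then give $\Pi_n(|B-b_0|<b_0/10)\to0$, a contradiction. $\square$

## 6. Competing risks and proportional hazards

Consider first $n$ series systems with finitely many independent components, censored as in Section 2, and suppose the cause of each failure is recorded. The likelihood is a product of factors of the form $L$, one for each component, with a common fraction at risk. Independent priors thus give independent posteriors. For each component the other causes act as independent censoring, so Theorem 2.1 applies.

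**Theorem 6.1.** *Suppose the component failure rates belong to $\mathcal H$ and have independent priors, each satisfying* (A) *and* (B) *with an index in $(-1,3)$. Then the joint posterior converges in probability to the point mass at their minimal decompositions.*

The limiting damage of a subsystem is the sum of the minimal damages of its components. This can exceed the minimal damage of the aggregate rate, since one component may wear while another improves. Recording the causes of failure can therefore change the limiting answer about damage to the whole system.

Next suppose that device $i$ has failure rate $h_0(t)\exp(-\beta_0'z_i)$. The covariates $z_i$ are bounded i.i.d. vectors of fixed dimension, and the censoring of Section 2 is independent of covariates and lifetimes. Following Ammann (1985), substitute an estimate $\hat\beta$ into the likelihood before computing the posterior of the baseline rate.

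**Theorem 6.2.** *Let $h_0\in\mathcal H$, and let* (A) *and* (B) *hold with $-1<a<3$. If $\hat\beta-\beta_0=O_P(n^{-1/2})$, then Theorem 2.1 and Corollary 2.3 hold for this posterior.*

**Proof.** Let $r_\beta(t)$ be $n^{-1}$ times the sum of $\exp(-\beta'z_i)$ over devices at risk. The likelihood is $L$ with $r=r_{\hat\beta}$, while the compensator is

$$dA=r_\beta h_\beta\,dt,\qquad h_\beta=h_0r_{\beta_0}/r_\beta .$$

With probability tending to one, the supremum norm and variation of $h_\beta-h_0$ are at most $C|\beta-\beta_0|$ for all $\beta$ near $\beta_0$.

Rounding $\hat\beta$ to a grid of mesh $1/n$ changes the density of $P^*$ by bounded factors. It is thus enough to treat simultaneously the polynomially many grid values within $\lambda n^{-1/2}$ of $\beta_0$.

In Lemma 4.1, replace $L_W(h_0)$ by $L_W(h_\beta)$. The likelihood ratios still have mean one for each fixed $\beta$, and a larger $K$ absorbs the extra union bound. The lower bound is unchanged, because $\lambda n^{-1/2}\le|W|^{-1/2}$. The dominating variable in Lemma 4.3 involves only $N$ and $A$, so it does not depend on $\beta$.

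In the remaining arguments, $m_I=A_I/\tau_I$ differs from an average of $h_0$ on $I$ by $O(\lambda n^{-1/2})$. For small $\gamma$ this is $o(V/R^2)$ at every scale, and it affects only constants. Lemma 3.1 and the passage from $P^*$ to $\Pi_n$ use only upper and lower bounds on $r$. $\square$
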